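# Generalized Eigenvector Computation at the Rate of the Riemannian Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Li (2021) compute a leading generalized eigenvector of a symmetric pair $(A,B)$ with $O(\sqrt{\kappa_B\lambda_1/\Delta_p}\log\frac1\epsilon)$ matrix-vector products, given an accurate shift. Here $\kappa_B$ is the condition number of $B$ and $\Delta_p$ is the eigengap. We replace $\kappa_B\lambda_1/\Delta_p$ by the ratio $K$ of the extreme nonzero eigenvalues of $\lambda_1B-A$, which is the condition number of the Riemannian Hessian at the solution. This ratio is never larger, and it can equal 1 while both $\kappa_B$ and $\lambda_1/\Delta_p$ are arbitrarily large. With no shift, warm start or linear solve, our method attains squared Euclidean sine $\epsilon$ with probability $1-\delta$ after $O(\sqrt K\log\frac{nK}{\epsilon\delta})$ products. The factor $\sqrt K\log n$ is necessary for every fixed $B$. For one more logarithm, outlying eigenvalues of the Hessian can also be discarded, as in the theory of conjugate gradients.

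**Keywords:** Generalized Eigenvalue Problem, Riemannian Hessian, Polynomial Filtering, Global Convergence, Matrix-Vector Complexity

## 1. Introduction

Canonical correlation analysis (CCA), discriminant analysis and vibration analysis all lead to the problem

$$\max_{\|x\|=1}\ \rho(x)=\frac{x^\top Ax}{x^\top Bx},\tag{1}$$

where $A,B\in\mathbb R^{n\times n}$ are symmetric and $B\succ0$. Write the generalized eigenvalues as $\lambda_1=\dots=\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_n$, with $p<n$. Let $\mathcal V$ be the eigenspace of $\lambda_1$, and put

$$\Delta_p=\lambda_1-\lambda_{p+1},\qquad \Gamma=(\lambda_1-\lambda_n)/\Delta_p .$$

Xu and Li (2021, Theorem 7) assume $\lambda_n\ge0$ and a shift $\sigma\in\lambda_1+[\frac14,\frac32]\Delta_p$. They prove that a shift-and-invert Riemannian gradient method has complexity $O(\sqrt{\kappa_B\lambda_1/\Delta_p}\log\frac1\epsilon)$. The best other global bounds that we know of have the same polynomial factor, which cannot be improved in terms of $\kappa_B$ and the gap alone.

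We show that neither parameter is by itself a source of difficulty. The matrix $H=\lambda_1B-A$ is positive semidefinite with kernel $\mathcal V$. Let $h_1\ge\dots\ge h_{n-p}>0$ be its nonzero eigenvalues, and define

$$K=h_1/h_{n-p},\qquad K_{k,j}=h_{k+1}/h_{n-p-j}\quad(k+j<n-p).$$

Our main result, Theorem 3, solves Problem (1) with

$$O\Big(\sqrt K\,\log\frac{nK}{\epsilon\delta}\Big)\tag{2}$$

products with $A$ and $B$. Up to the $K$ inside the logarithm, this is the standard bound for Lanczos applied to $H$, which would require the exact value of $\lambda_1$. We always have $K\le\kappa_B\Gamma$, and $\Gamma\le\lambda_1/\Delta_p$ when $\lambda_n\ge0$. On the pairs given in Section 3, the earlier polynomial factor is $\kappa_B$ and ours is 1. Theorem 6 goes further: up to logarithms, $k+(j+1)\sqrt{K_{k,j}}$ products suffice.

The obstacle is that $H$ is unknown. For $\sigma\ne\lambda_1$, the matrix $\sigma B-A$ need not leave $\mathcal V$ invariant. Deciding whether it is definite, or solving a system with it, can cost far more than (2). We use two observations. First, a product of polynomial filters at *increasing* shifts below $\lambda_1$ cannot suppress the component of a Gaussian vector along $\mathcal V$, although the filters do not commute. Second, near $\mathcal V$, one filter application either halves the error bound or shortens an interval that locates $\lambda_1$.

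Section 2 reviews earlier work, and Section 3 compares $K$ with the usual parameters. Section 4 gives the algorithm and proves (2). Section 5 treats outliers, Section 6 discusses optimality, and Section 7 concludes. All results are in exact arithmetic.

## 2. Related Work

**Global bounds.** Ge et al. (2016) analyzed an inexact power method for matrix pairs. Shift-and-invert preconditioning (Garber et al., 2016) gave a square-root dependence on the gap in Wang et al. (2016), Allen-Zhu and Li (2017), and Xu and Li (2021). Mai and Johansson (2019) obtained this dependence with momentum. With relative gap $\gamma$, the method of Allen-Zhu and Li uses $\tilde O(\sqrt{\kappa_B/\gamma})$ products with $B$ and $\tilde O(1/\sqrt\gamma)$ with $A$. These methods solve systems with $B$ or $\sigma B-A$, and their bounds inherit the conditioning of those systems.

**Inverse-free and preconditioned eigensolvers.** The role of $H$ in *local* convergence is classical and goes back to Samokish (1958). The closest earlier method is that of Golub and Ye (2002), recently revisited by Baker and Pollock (2026). It builds Krylov spaces of $A-\rho(x)B$, and its asymptotic rate is determined by the spectrum of $H$. Shao and Chen (2023) and Shao et al. (2024) prove accelerated rates from a sufficiently good start. To our knowledge, no earlier result bounds the *total* cost from a random start at the rate $\sqrt K$, independently of $\kappa_B$ and the gap.

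**Bisection on pencils.** Bisection along a segment of matrices, guided by approximate eigenvectors, is used for generalized trust region problems by Jiang and Li (2018) and Wang and Kılınç-Karzan (2019). For that problem, Wang et al. (2021) obtain rates governed by a regularity parameter at the optimum. We borrow this style of search.

**Other tools.** Our filter is the Chebyshev polynomial of the fourth kind. Estimates like (7) below, on the positive axis, appear in multigrid theory (Lottes, 2023). We also use randomized subspace iteration (Halko et al., 2011), Lanczos with a random start (Kuczyński and Woźniakowski, 1992), and the device of placing roots at outlying eigenvalues (Axelsson and Lindskog, 1986). Lower bounds for $B=I$ are due to Simchowitz et al. (2018) and Bakshi and Narayanan (2023).

## 3. Riemannian Geometry and Conditioning

Norms without a subscript are Euclidean or spectral, and $s_r(S)$ is the $r$-th largest singular value of $S$. We view (1) as a problem on the unit sphere with the Euclidean metric. Since

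$$\rho(x)=\lambda_1-\frac{x^\top Hx}{x^\top Bx},$$

the Riemannian Hessian at a maximizer $v$ is $-2H/(v^\top Bv)$, restricted to $v^\perp$. Thus $K$ is its condition number in the directions normal to the set of maximizers.

Let $v_1,\dots,v_n$ be $B$-orthonormal generalized eigenvectors.

**Proposition 1.** *We have $K\le\kappa_B\Gamma$. More generally, for $p\le r<n$,*

$$K\le\kappa_r\Gamma+\kappa_B\frac{\lambda_1-\lambda_n}{\lambda_1-\lambda_{r+1}},\qquad \kappa_r:=\|B\|\,\Big\|\sum_{p<i\le r}v_iv_i^\top\Big\|\le\kappa_B.$$

Only the conditioning of $B$ along the nearly leading eigenvectors is multiplied by the inverse gap. In CCA we have $\lambda_n=-\lambda_1$. If $r$ counts the canonical correlations above $\lambda_1/2$, then $K\le\kappa_r\Gamma+4\kappa_B$. When those directions span a subspace of high variance, $\kappa_r=O(1)$ and the product $\kappa_B\Gamma$ becomes a sum.

The saving can be larger. Let $B_1,B_2$ be any symmetric matrices with extreme eigenvalues $1$ and $\kappa$, and take

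$$B=\operatorname{diag}(B_1,B_2),\qquad A=\operatorname{diag}(B_1,B_2-I).$$

Then $A\succeq0$ and $\kappa_B=\lambda_1/\Delta_p=\kappa$. Every positive definite $\sigma B-A$ has condition number at least $\kappa$. However, $H=\operatorname{diag}(0,I)$, so $K=1$.

We measure error by

$$\sin^2\theta(x,\mathcal V)=\min_{v\in\mathcal V}\|x-v\|^2/\|x\|^2.$$

The corresponding quantity $\sin^2\theta_B$ in the $B$-norm is at most $\kappa_B\sin^2\theta$. The potential of Xu and Li is $-\log\cos^2$ of the angle in the $(\sigma B-A)$-norm. The squared sine of that angle is at most

$$\frac{\sigma-\lambda_n}{\sigma-\lambda_1}\sin^2\theta_B\le(1+4\Gamma)\sin^2\theta_B.$$

Passing to either measure therefore changes only the argument of the logarithm in (2), by a factor $O(\kappa_B\Gamma)$.

## 4. Generalized Eigenvector Computation

### 4.1 Algorithm

Each randomized subroutine uses fresh randomness and a failure parameter $\delta'\in(0,\frac12)$.

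**Normalization.** We first replace the unbounded line of shifts by a segment of scaled matrices. The procedure takes an integer $k\ge0$ with $2k<n$ and a number $R\ge1$. This section needs only $k=0$ and $R=1$.

For $S\succeq0$, draw an $n\times r$ standard Gaussian matrix $G$ and set $i=\lceil3\log_2(2n/\delta')\rceil$. Let $Z$ have $r$ orthonormal columns whose span contains the range of $S^iG$. Define $\hat s_r(S)=2\lambda_{\min}(Z^\top SZ)$. Then compute:

- $b=\max\{\hat s_{k+1}(B),\ \hat s_1(B)/R\}$;
- the maximum $\sigma_0$ of $\rho$ on the range of the block $Z$ that attains $b$;
- $c=\max\{\hat s_{2k+1}(S_0^2)^{1/2},\ \hat s_1(S_0^2)^{1/2}/R\}$, where $S_0=\sigma_0B-A$.

Set

$$M(t)=(1-t)\,S_0/c+t\,B/b .$$

A product with $M(t)$ costs one product with each of $A$ and $B$.

**Lemma 2.** *Let $L=\max\{s_{k+1}(H),\|H\|/R\}$. Normalization uses $O((k+1)\log\frac n{\delta'})$ products. With probability at least $1-4\delta'$:*

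1. *for $t\in[0,1]$, we have $\|M(t)\|\le R$, and $M(t)$ has at most $3k$ eigenvalues above 1;*
2. *there is $t_*\in[0,1)$ such that $M(t_*)=H/\omega$ with $0<\omega\le6L$.*

**Filter.** For $\tau\in(0,1]$, let $q\ge3$ be the least odd integer with $2\sin^2(\pi/q)\le\tau$. The *filter of level $\tau$* is

$$P(\xi)=\prod_{i=1}^{(q-1)/2}\Big(1-\frac{\xi}{\eta_i}\Big),\qquad \eta_i=2\sin^2\frac{i\pi}{q},\qquad \eta:=\eta_1 .$$

Necessarily $q\ge5$, so $\sin\frac\pi q\ge\frac35\sin\frac\pi{q-2}$ by concavity. Hence $\tau/3<\eta\le\tau$, and the degree is $O(\tau^{-1/2})$. Applying $P(N)$ amounts to gradient steps on $\frac12x^\top Nx$ with step-sizes $1/\eta_i$.

The following routine walks along a list of matrices, carrying one filtered vector throughout.

> **Algorithm 1: Sweep$(N_1,\dots,N_m;\tau)$**
>
> 1. Let $P$ be the filter of level $\tau/16$, and let $T=m+\lceil\log_2(8n/\delta'^3)\rceil$. Draw $g\sim\mathcal N(0,I)$. Set $x=g$ and $J=0$.
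> 2. While $J<m$ and $x$ has been replaced fewer than $T$ times, compute $y=P(N_{J+1})x$.
>    - If $y^\top N_{J+1}y<\tau\|y\|^2$, set $w=y/\|y\|$ and increase $J$ by one.
>    - Otherwise replace $x$ by $y$.
> 3. Output $J$, and also $w$ if $J\ge1$.

For $y\ne0$, write $a_y(t)=y^\top M(t)y/\|y\|^2$.

> **Algorithm 2: Shift-free generalized eigensolver**
>
> **Input:** $A$, $B$, a bound $\hat K\ge K$, and $\epsilon,\delta$.
>
> **Setup.** Let $\mu=1/(6\hat K)$. Let $P$ be the filter of level $\mu/24$, with smallest root $\eta$. Let $\tau_0$ be the largest power of two not exceeding $\eta/64$. Set $\delta'=\delta/(5+\log_2\frac1{\tau_0})$. Normalize with $k=0$, $R=1$, and set $\ell=0$.
>
> **Stage 1.** For $\tau=1,\frac12,\frac14,\dots,2\tau_0$:
> - Put $t_1=\ell$ and $t_i=\ell+\frac\tau8(\frac43)^{i-2}$ for $i\ge2$. Let $m$ be the number of $t_i$ below 1.
> - Run Sweep on $N_i=M(t_i)+\frac\tau2I$, $i\le m$, with tolerance $\tau/4$. Set $\ell\leftarrow t_{J+1}$.
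>
> **Stage 2.** Put $m=1+\log_2\frac1{\tau_0}$, $t_1=\ell$, and $t_i=\ell+2^{i-m-1}(1-\ell)$ for $2\le i\le m+1$. Run Sweep on $N_i=M(t_i)$, $i\le m$, with tolerance $\tau_0$. Set $x=w$.
>
> **Stage 3.** Set $u=1$ and $e=2^{-9}$. To *accept* $y$ means to set $x\leftarrow y/\|y\|$ and $e\leftarrow e/2$. While $e>\epsilon$:
> - If $u-\ell\le4\eta e$, accept $y=P(M(\ell))x$.
> - Otherwise put $t^-=\frac{3\ell+u}4$, $t=\frac{\ell+u}2$ and $y=P(M(t))x$.
>   - If $y=0$ or $a_y(t)>4\eta e$, set $u\leftarrow t$.
>   - Else if $a_y(t^-)<0$, set $\ell\leftarrow t^-$.
>   - Else accept $y$.
>
> **Output:** $x$.

If an instruction is undefined, the algorithm stops with an arbitrary output. The proof shows that this happens only when a subroutine has failed.

### 4.2 Analysis

#### 4.2.1 Potential Functions

Our potential is $a_y(t_*)$. It cannot be evaluated, because $t_*$ is unknown. However, $a_y$ is affine in $t$, so its values elsewhere control it. On the event of Lemma 2 we have three facts.

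**(F1)** The slope of $a_y$ is at most $2R$ in absolute value. Also $a_y\ge0$ on $[t_*,1]$, since $M(t_*)$ and $M(1)$ are positive semidefinite.

**(F2)** If $a_y(t)\le0$ for some $t<1$, then $a_y$ is nondecreasing, because $a_y(1)\ge0$. In particular, $v^\top M(t)v\le0$ for all $v\in\mathcal V$ and $t\le t_*$. So $M(t)\succ0$ implies $t>t_*$.

**(F3)** Let $t_*\in[\ell,u]\subseteq[0,1]$, $t^-=\frac{3\ell+u}4$ and $t=\frac{\ell+u}2$. If $a_y(t^-)<0$, then $t_*>t^-$. Otherwise $a_y(t_*)\le3a_y(t)$.

The first part of (F3) follows from (F1). In the second case, $a_y\ge0$ on $[t^-,1]$, which contains both points $t\pm\frac{u-\ell}4$. Hence $|a_y'|\frac{u-\ell}4\le a_y(t)$, and the claim follows from $|t_*-t|\le\frac{u-\ell}2$.

#### 4.2.2 Main Results

**Theorem 3.** *Let $A$ be symmetric, $B\succ0$, $p<n$, $\hat K\ge K$, and $\epsilon,\delta\in(0,\frac12)$. With probability at least $1-\delta$, Algorithm 2 outputs a unit vector $x$ with $\sin^2\theta(x,\mathcal V)\le\epsilon$. It uses*

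$$O\Big(\sqrt{\hat K}\,\log\frac{n\hat K}{\epsilon\delta}\Big)$$

*products with $A$ and $B$, $O(n)$ other operations per product, and $O(1)$ stored vectors. All constants are absolute.*

**Remark.** The bound $\hat K$ need not be supplied. Run the algorithm with $\hat K=4^i$ and failure probability $\delta/2^{i+1}$ for $i=0,1,\dots$. With probability at least $1-\delta$, every run with $4^i\ge K$ succeeds, and the first such run ends within the budget (2). This version has no stopping certificate.

The bound includes all initialization. In comparison, Xu and Li take the shift as given and absorb a factor $(1+\varphi_0)^2$ into their constant, where $\varphi_0$ is their initial potential.

The proofs of Theorems 3 and 6 also allow $\kappa_B=\infty$. They use only that $0\ne B\succeq0$, that $\lambda_1=\min\{\sigma:\sigma B\succeq A\}$ exists, and that $H\ne0$, with $\mathcal V=\ker H$.

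The proof rests on two further lemmas. Proposition 1 and all lemmas are proved in the Appendix.

**Lemma 4.** *Let $P$ be a filter with smallest root $\eta$, let $N\preceq2I$ be symmetric, and let $y=P(N)x$.*

1. *$y^\top Ny\le\eta\|x\|^2$.*
2. *If $x^\top Nx\le0$, then $y^\top Ny\le0$ and $\|y\|\ge\|x\|$.*
3. *If $N\succeq-\frac\eta2I$ and $v^\top Nv\le0$, then $y^\top Ny\le\eta\|x-v\|^2$ and $\|y\|\ge\|x\|-9\|x-v\|$.*

In part 3, $v$ need not be an eigenvector of $N$. This is what permits filtering at an incorrect shift.

Call $N_1,\dots,N_m$ *nested* if $z^\top N_{i+1}z\le0$ implies $z^\top N_iz\le0$ for all $z$ and $i<m$.

**Lemma 5.** *Let $N_1,\dots,N_m\preceq2I$ be symmetric and nested, and let $\tau\in(0,1]$. Sweep uses $O(\tau^{-1/2}(m+\log\frac n{\delta'}))$ products. If $J\ge1$, then $w^\top N_Jw<\tau$. With probability at least $1-\delta'$, either $J=m$ or $N_{J+1}\succ0$.*

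The cost involves the sum of $m$ and $\log\frac n{\delta'}$, so the whole list is searched for about the price of one definiteness test.

**Proof of Theorem 3.** We show that Stage 1 makes $M(\ell)$ nearly semidefinite, that Stage 2 finds a vector at a small constant angle from $\mathcal V$, and that Stage 3 converges linearly. We then count products.

Every list passed to Sweep has the form $M(t_i)+\vartheta I$, with $0\le\vartheta\le\frac12$ and $0\le t_1<\dots<t_m<1$. On the event of Lemma 2, such a list is bounded by $2I$ and is nested by (F2). There are $1+\log_2\frac1{\tau_0}$ sweeps. Applying Lemma 5 conditionally on the past, normalization and all sweeps succeed with probability at least $1-\delta$. We work on this event. Here $L=h_1$, so Lemma 2 gives

$$a_y(t_*)\ge\mu\sin^2\theta(y,\mathcal V)\qquad(y\neq0).\tag{3}$$

*Stage 1.* We claim that at the start of the round with parameter $\tau$,

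$$\ell\le t_*\quad\text{and}\quad M(\ell)\succeq-\tau I.\tag{4}$$

This holds for $\ell=0$ and $\tau=1$. Assuming (4), we first show that $t_{J+1}\le t_*$. This is clear for $J=0$. For $J\ge1$, Lemma 5 gives $a_w(t_J)<-\tau/4$. If $J=1$, then (F1) gives $a_w(t_2)<-\frac\tau4+2\cdot\frac\tau8=0$. If $J\ge2$, then $t_{J+1}-\ell=\frac43(t_J-\ell)$, and so

$$a_w(t_{J+1})=\tfrac43a_w(t_J)-\tfrac13a_w(\ell)<-\tfrac\tau3+\tfrac\tau3=0.$$

By (F2), $a_w$ is nondecreasing. As $a_w(t_*)\ge0$, we get $t_{J+1}<t_*$.

In every case $t_{J+1}\le t_*<1$, so $J<m$. Lemma 5 now gives $M(t_{J+1})\succ-\frac\tau2I$, which is (4) for the next round. At the end of the stage, (4) holds with $\tau=\tau_0$.

*Stage 2.* We prove that

$$a_w(t_*)\le3\tau_0.\tag{5}$$

By (F2), $M(\ell)$ is not positive definite, so $J\ge1$. Also $t_*<t_{J+1}$: either $J=m$ and $t_{J+1}=1$, or $M(t_{J+1})\succ0$. Lemma 5 gives $a_w(t_J)<\tau_0$.

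Suppose first that $t_*\le t_J$. Since $\ell\le t_*$ and $t_J\le t_m=\frac{1+\ell}2$, we can write $t_J=\alpha t_*+(1-\alpha)$ with $\alpha\in[\frac12,1]$. Then $\alpha\,a_w(t_*)\le a_w(t_J)<\tau_0$, which gives (5).

Otherwise $t_J<t_*<t_{J+1}$, and it suffices to show $a_w(t_{J+1})\le3\tau_0$. For $J=1$, this follows from $t_2-t_1\le\tau_0$ and (F1). For $J\ge2$, it follows from (4) and the identity $a_w(t_{J+1})=2a_w(t_J)-a_w(\ell)$.

By (3) and (5),

$$\sin^2\theta(w,\mathcal V)\le\frac{3\tau_0}{\mu}\le\frac{3}{64\cdot24}=2^{-9}.$$

*Stage 3.* We maintain the invariants $t_*\in[\ell,u]$ and $\sin^2\theta(x,\mathcal V)\le e$. The endpoint $\ell$ never decreases. By (4) and convexity, therefore, $M(t)\succeq-\tau_0I\succeq-\frac\eta2I$ for all $t\in[\ell,t_*]$.

Let $v$ be the orthogonal projection of $x$ onto $\mathcal V$, so that $\|x-v\|^2\le e\le2^{-9}$. By (F2) and Lemma 4(3),

$$t\in[\ell,t_*],\ \ y=P(M(t))x\quad\Longrightarrow\quad\|y\|\ge\tfrac12\ \text{ and }\ a_y(t)\le4\eta e.\tag{6}$$

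Hence the update $u\leftarrow t$ occurs only when $t>t_*$. By (F3), the update $\ell\leftarrow t^-$ occurs only when $t^-<t_*$. Both updates preserve the invariants.

If $y$ is accepted because $u-\ell\le4\eta e$, then (6) and (F1) give

$$a_y(t_*)\le4\eta e+2(u-\ell)\le12\eta e.$$

If $y$ is accepted in the last branch, (F3) gives the same bound. Since $\eta\le\mu/24$, inequality (3) yields $\sin^2\theta(y,\mathcal V)\le e/2$. Acceptance thus preserves the invariants too, and the output has the stated accuracy.

*Cost.* A sweep with tolerance of order $\tau$ has $m=O(\log\frac2\tau)$. We have $\tau_0=\Theta(1/\hat K)$, and the factors $\tau^{-1/2}$ form a geometric series. Normalization and Stages 1 and 2 therefore use $O(\sqrt{\hat K}\log\frac{n\hat K}\delta)$ products.

Stage 3 accepts at most $\log_2\frac1\epsilon$ times. Each of its other rounds multiplies $u-\ell$ by at most $\frac34$, and occurs only while $u-\ell>4\eta\epsilon$. So Stage 3 has $O(\log\frac{\hat K}\epsilon)$ rounds, each using $O(\sqrt{\hat K})$ products. Applying the filters factor by factor gives the bounds on storage and arithmetic. ∎

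The proof of (5) does not use $K$. Taking $\tau_0$ to be the largest power of two not exceeding $\epsilon/18$ gives a gap-free statement: $O(\epsilon^{-1/2}\log\frac n{\epsilon\delta})$ products yield a unit $x$ with $x^\top Hx\le\epsilon\|H\|$, with probability at least $1-\delta$.

## 5. Hessians with Outlying Eigenvalues

A few extreme eigenvalues of $H$ can make $K$ large. We now confine their magnitudes to the logarithms. Let $k,j\ge0$ satisfy $k+j<n-p$. Assume $2k<n$, since otherwise $O(k)$ products reveal both matrices. Let $\hat K\ge K$ and $K_{k,j}\le\tilde K\le\hat K$, and write $\Lambda=\log\frac{n\hat K}{\epsilon\delta}$.

The routine $\mathrm{Probe}(t)$ draws a fresh Gaussian vector $g$. It uses Lanczos to return a unit minimizer of $a_y(t)$ over $\operatorname{span}\{g,M(t)g,\dots,M(t)^Dg\}$. Here $D=3k+\lceil C(j+1)\sqrt{\tilde K}\Lambda\rceil$, for a sufficiently large absolute constant $C$.

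> **Algorithm 3: Generalized eigensolver with outliers**
>
> 1. Normalize with parameters $k$, $R=\hat K$ and $\delta'=\delta/8$. Set $\zeta=\epsilon/(36\hat K)$ and $[\ell,u]=[0,1]$.
> 2. While $u-\ell>\zeta/(2R)$, put $t^-=\frac{3\ell+u}4$, $t=\frac{\ell+u}2$, $z=\mathrm{Probe}(t^-)$ and $y=\mathrm{Probe}(t)$.
>    - If $a_z(t^-)<0$ or $a_y(t^-)<0$, set $\ell\leftarrow t^-$.
>    - Else if $a_y(t)<\zeta$, output $y$ and stop.
>    - Else set $u\leftarrow t$.
> 3. Output $\mathrm{Probe}(\ell)$.

### 5.1 Analysis

**Theorem 6.** *For $\epsilon,\delta\in(0,\frac12)$, Algorithm 3 outputs a unit vector $x$ with $\sin^2\theta(x,\mathcal V)\le\epsilon$, with probability at least $1-\delta$. The number of products with $A$ and $B$ is*

$$O\big(k\Lambda+(j+1)\sqrt{\tilde K}\,\Lambda^2\big).$$

The bound is independent of $\kappa_B$ and of the multiplicity $p$. We need one Lanczos estimate.

**Lemma 7.** *Let $0<\zeta\le\nu\le1$. Suppose a symmetric $N$ has a nonpositive eigenvalue, at most $j$ eigenvalues in $(\zeta,\nu)$, and at most $k'$ eigenvalues above 2. There is a polynomial $Q$ of degree at most $k'+O((j+1)\nu^{-1/2}\log\frac n{\zeta\delta'})$ such that, for $g\sim\mathcal N(0,I)$, the vector $y=Q(N)g$ satisfies $y^\top Ny<\zeta\|y\|^2$ with probability at least $1-\delta'$.*

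**Proof of Theorem 6.** Work on the event of Lemma 2, which has probability at least $1-\delta/2$. Since $h_1/\hat K\le h_{n-p}$, we have $L=h_{k+1}$. Put $\tau=1/(36\tilde K)$, so that $\tau\ge\zeta$. Then $M(t_*)$ has at most $p+j$ eigenvalues below $6\tau$, and its nonzero eigenvalues are at least $1/(6\hat K)$.

There are $O(\Lambda)$ probes. Apply Lemma 7 to each, with failure parameter of order $\delta/\Lambda$. With conditional probability at least $1-\delta/2$, every call $y=\mathrm{Probe}(s)$ has these two properties:

- **(a)** If $M(s)$ has an eigenvalue at most $-\tau$, then $a_y(s)<0$.
- **(b)** If $s\le t_*$ and $M(s)\succeq\frac13M(t_*)-\tau I$, then $a_y(s)<\zeta$.

For (a), apply the lemma to $M(s)+\tau I$ with both thresholds equal to $\tau$. This shift leaves the Krylov space unchanged. For (b), the min-max principle shows that $M(s)$ has at most $p+j$ eigenvalues below $\tau$. By (F2), at least $p$ of them are nonpositive. So at most $j$ lie in $(\zeta,\tau)$, and the lemma applies with $\nu=\tau$. In both cases $k'=3k$.

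We claim that $t_*\in[\ell,u]$ throughout. The first branch preserves this by (F3). Suppose the last branch is taken although $t_*\ge t$. Then $a_z(t^-)\ge0$, so (a) gives $M(t^-)\succ-\tau I$. Moreover $t=\alpha t_*+(1-\alpha)t^-$ with $\alpha\in[\frac13,1]$. Hence $M(t)\succeq\frac13M(t_*)-\tau I$, and (b) gives $a_y(t)<\zeta$. This contradicts the choice of branch.

An output $y$ from Step 2 satisfies $a_y(t_*)\le3\zeta$ by (F3). In Step 3 we have $\|M(\ell)-M(t_*)\|\le\zeta\le\tau$, so (b) applies and gives $a_y(t_*)\le2\zeta$. In either case,

$$\sin^2\theta(y,\mathcal V)\le6\hat K\cdot3\zeta\le\epsilon.$$

Each probe costs $O(D)$ products, and normalization costs $O((k+1)\Lambda)$. ∎

## 6. Optimality

### 6.1 A Lower Bound for Every $B$

We use the following result of Bakshi and Narayanan (2023, Theorem 1.1, with the distribution of Definition 2.5). Let $\gamma>0$ be sufficiently small, and let $n$ exceed a suitable fixed power of $1/\gamma$. There is a random symmetric matrix $W$ with top eigenvalue $1+2\gamma$, second eigenvalue 1, and all other eigenvalues in $[-1,1]$. Any algorithm that outputs a unit $x$ with $\|W(I-xx^\top)\|\le1+\gamma$, with probability at least $2/3$, needs $\Omega(\gamma^{-1/2}\log n)$ products with $W$.

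**Corollary 8.** *Let $\hat K$ be sufficiently large, and let $n$ exceed a suitable fixed power of $\hat K$. Fix any $B\succ0$, known to the algorithm. Attaining $\sin^2\theta(x,\mathcal V)\le\frac14$ with probability $2/3$, for every $A$ with $K\le\hat K$, requires $\Omega(\sqrt{\hat K}\log n)$ products with $A$.*

**Proof.** Take $\gamma=1/(\hat K-1)$ and $A=B+W-(1+2\gamma)I$. Then $\lambda_1=1$, $H=(1+2\gamma)I-W$, and $K\le\hat K$. One product with $W$ simulates a product with $A$.

Suppose $\sin^2\theta(x,\mathcal V)\le\frac14$. Every unit $z\perp x$ then has squared inner product at most $\frac14$ with the top eigenvector of $W$. Hence $\|Wz\|^2\le1+\frac14(4\gamma+4\gamma^2)\le(1+\gamma)^2$, and the cited bound applies. ∎

In this range of dimensions, Theorem 3 is therefore tight for each fixed $B$ whenever $\epsilon\le\frac14$ and $\delta\le\frac13$ are at least inverse polynomial in $n$.

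### 6.2 Counting the Two Matrices Separately

Theorem 3 charges equally for $A$ and $B$, whereas Allen-Zhu and Li (2017) use fewer products with $A$. A standard polynomial preconditioner gives our method that advantage as well.

**Corollary 9.** *Suppose that $\hat\Gamma\ge\Gamma$ and bounds $\alpha I\preceq B\preceq\beta I$ are given, with $0<\alpha<\beta$. Then $\sin^2\theta_B\le\epsilon$ is attained with probability $1-\delta$ using $O(\sqrt{\hat\Gamma}\log\frac{n\hat\Gamma}{\epsilon\delta})$ products with $A$, and $O(\sqrt{\beta/\alpha})$ times that bound with $B$.*

**Proof.** Let $d=\lceil\sqrt{\beta/\alpha}\rceil$ and $F(\xi)=T_d\big(\frac{\beta+\alpha-2\xi}{\beta-\alpha}\big)$, where $T_d$ is the Chebyshev polynomial. Then $|F|\le1$ on $[\alpha,\beta]$. Also $F\ge3$ on $(-\infty,0]$, because $T_d(1+s)\ge1+d^2s$ for $s\ge0$. Define

$$Q(\xi)=\frac2\pi\int_0^\infty\frac{1-F(\xi)/F(-s^2)}{\xi+s^2}\,ds .$$

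The integrand is a polynomial in $\xi$ of degree below $d$, so $Q$ is one too. Comparison with $\xi^{-1/2}=\frac2\pi\int_0^\infty\frac{ds}{\xi+s^2}$ gives $|\sqrt\xi\,Q(\xi)-1|\le\frac13$ on $[\alpha,\beta]$.

With $S=Q(B)$, the matrix $SBS$ has condition number at most 4. The pair $(SAS,SBS)$ has the same eigenvalues as $(A,B)$, so it has $K\le4\Gamma$ by Proposition 1. Apply Theorem 3 to this pair with accuracy $\epsilon/4$, and multiply the output by $S$. ∎

## 7. Conclusion

The Hessian condition number, long known to govern local convergence, also governs the total cost of computing a leading generalized eigenvector. It replaces the product of $\kappa_B$ and the inverse gap, and the resulting rate is optimal for every $B$. The gain is specific to matrix pairs: for $B=I$ we have $K=\Gamma$ and recover the Lanczos rate. We have not optimized constants or run experiments. Finite precision, stochastic products, and the second logarithm in Theorem 6 remain to be studied.

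## References

Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. *ICML*, 2017.

O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48, 1986.

M. Baker and S. Pollock. Applying acceleration to Krylov subspace eigenvalue solvers. arXiv:2603.20590, 2026.

A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191, 2023.

D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.

R. Ge, C. Jin, S. Kakade, P. Netrapalli, and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. *ICML*, 2016.

G. Golub and Q. Ye. An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems. *SIAM J. Sci. Comput.*, 24, 2002.

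N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Rev.*, 53, 2011.

R. Jiang and D. Li. A linear-time algorithm for generalized trust region subproblems. arXiv:1807.07563, 2018.

J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13, 1992.

J. Lottes. Optimal polynomial smoothers for multigrid V-cycles. *Numer. Linear Algebra Appl.*, 30, 2023.

V. Mai and M. Johansson. Noisy accelerated power method for eigenproblems with applications. arXiv:1903.08742, 2019.

B. Samokish. The steepest descent method for an eigenvalue problem with semi-bounded operators. *Izv. Vyssh. Uchebn. Zaved. Mat.*, 5, 1958.

N. Shao and W. Chen. Riemannian acceleration with preconditioning for symmetric eigenvalue problems. arXiv:2309.05143, 2023.

N. Shao, W. Chen, and Z. Bai. EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity. arXiv:2401.11786, 2024.

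M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

A. L. Wang and F. Kılınç-Karzan. The generalized trust region subproblem: solution complexity and convex hull results. arXiv:1907.08843, 2019.

A. L. Wang, Y. Lu, and F. Kılınç-Karzan. Implicit regularity and linear convergence rates for the generalized trust-region subproblem. arXiv:2112.13821, 2021.

W. Wang, J. Wang, D. Garber, and N. Srebro. Efficient globally convergent stochastic optimization for canonical correlation analysis. *NIPS*, 2016.

Z. Xu and P. Li. On the Riemannian search for eigenvector computation. *J. Mach. Learn. Res.*, 22, 2021.

## Appendix

We use two elementary facts about $g\sim\mathcal N(0,I_n)$. For fixed $z$ with $\|z\|\ge1$, we have $\Pr[|z^\top g|\le s]\le s$. By Markov's inequality, $\Pr[\|g\|^2>2n/\delta']\le\delta'/2$.

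### Proof of Proposition 1

We have $H=\sum_{i>p}(\lambda_1-\lambda_i)Bv_iv_i^\top B$. Put $Y=\sum_{i>p}v_iv_i^\top/(\lambda_1-\lambda_i)$, so that $HYH=H$. Evaluating both quadratic forms at a unit eigenvector of $H$ for $h_{n-p}$ gives $1/h_{n-p}\le\|Y\|$. Since $\sum_iv_iv_i^\top=B^{-1}$,

$$Y\preceq\frac1{\Delta_p}\sum_{p<i\le r}v_iv_i^\top+\frac{B^{-1}}{\lambda_1-\lambda_{r+1}}.$$

Take norms and multiply by $h_1\le(\lambda_1-\lambda_n)\|B\|$. The case $r=p$ is $K\le\kappa_B\Gamma$. ∎

### Proof of Lemma 2

We first show that $s_r(S)\le\hat s_r(S)\le2s_r(S)$ with probability at least $1-\delta'$. The upper bound is the min-max principle. For the lower bound, assume $s_r=s_r(S)>0$, and let $U$ hold $r$ leading orthonormal eigenvectors of $S$.

The distance of each column of $U^\top G$ from the span of the others is distributed as $|\mathcal N(0,1)|$. The smallest singular value is at least $r^{-1/2}$ times the least of these distances. So with probability at least $1-\delta'$,

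$$s_r(U^\top G)\ge\delta'/(2r^{3/2})\quad\text{and}\quad\|G\|^2\le2nr/\delta'.$$

Then $\|G\|/s_r(U^\top G)\le(2n/\delta')^3\le2^i$, and $S^iG$ has rank $r$. For $y=S^iGz$, expansion in the eigenbasis of $S$ gives

$$y^\top\big(S-\tfrac{s_r}2I\big)y\ge\tfrac{s_r}2\Big(s_r^{2i}\|U^\top Gz\|^2-(s_r/2)^{2i}\|Gz\|^2\Big)\ge0.$$

This proves the lower bound.

Assume all four estimates are accurate. We have $S_0\ne0$, since otherwise $H=0$. Thus $b,c>0$. The matrices $S_0/c$ and $B/b$ have norm at most $R$. They have at most $2k$ and $k$ eigenvalues above 1, respectively. Part 1 follows from convexity and Weyl's inequality.

Put $\Delta=\lambda_1-\sigma_0\ge0$. Let $r\in\{1,k+1\}$ be the width of the block that attains $b$. Its range contains a unit $z$ with $z^\top Hz\le s_r(H)$, and this $z$ satisfies $z^\top Bz\ge\hat s_r(B)/2$. Hence

$$\Delta\le\lambda_1-\rho(z)\le2s_r(H)/\hat s_r(B),$$

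which gives $b\Delta\le2L$ in both cases.

Next, $-\Delta B\preceq S_0\preceq H$. Since $\|B\|\le Rb$, we get $\|S_0\|\le2RL$. Since $s_{k+1}(B)\le b$, the matrix $S_0$ has at most $k$ eigenvalues below $-2L$. It also has at most $k$ above $L$. Therefore $s_{2k+1}(S_0)\le2L$, and so $c\le4L$.

Finally, set $\omega=c+b\Delta\le6L$ and $t_*=b\Delta/\omega\in[0,1)$. Then $M(t_*)=(S_0+\Delta B)/\omega=H/\omega$. ∎

### Proof of Lemma 4

We have $P(2\sin^2\vartheta)=\sin(q\vartheta)/(q\sin\vartheta)$, because both sides are polynomials in $\sin^2\vartheta$ with the same degree, roots and value at zero. Also $8i^2/q^2\le\eta_i\le2\pi^2i^2/q^2$. We claim that

$$P(\xi)^2\le\frac\eta{\eta+\xi}\ \text{ on }[0,2],\qquad P(\xi)^2\ge\frac\eta{\eta+\xi}\ \text{ on }[-\tfrac\eta2,0].\tag{7}$$

- On $[0,\eta]$, all factors of $P$ lie in $[0,1]$, so $P^2\le1-\xi/\eta\le\eta/(\eta+\xi)$.
- On $[\eta,2]$, we have $P^2\le2/(q^2\xi)\le\eta/(4\xi)\le\eta/(\eta+\xi)$.
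- For $\xi=-s\eta$ with $0\le s\le\frac12$, we have $P^2\ge(1+s)^2\ge1/(1-s)$.

Since also $P\ge1$ on $(-\infty,0]$, it follows that $\xi P(\xi)^2\le\min\{\xi,\eta\}$ for all $\xi\le2$. This proves part 1 and the first claim of part 2.

Let $\beta=2\sum_i1/\eta_i$. Then $P(\xi)^2\ge1-\beta\xi$ for all real $\xi$. For $\xi\le\eta$ this is the Weierstrass product inequality, and for $\xi>\eta$ the right side is negative. Hence $\|y\|^2\ge\|x\|^2-\beta x^\top Nx$, which completes part 2.

For part 3, let $\xi\in[-\frac\eta2,2]$ and let $x',v'$ be scalars. By (7),

$$\xi P(\xi)^2x'^2\le\frac{\xi\eta}{\xi+\eta}x'^2=\min_{s\in\mathbb R}\{\xi s^2+\eta(x'-s)^2\}\le\xi v'^2+\eta(x'-v')^2.$$

Summing over an eigenbasis of $N$ gives

$$y^\top Ny\le v^\top Nv+\eta\|x-v\|^2\le\eta\|x-v\|^2.$$

Moreover,

$$\|P(N)\|\le P(-\tfrac\eta2)\le\exp\Big(\tfrac12\sum_i\frac{\pi^2}{4i^2}\Big)\le e^{\pi^4/48}<8.$$

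Applying part 2 to $v$, we get $\|y\|\ge\|v\|-8\|x-v\|\ge\|x\|-9\|x-v\|$. ∎

### Proof of Lemma 5

There are at most $m+T$ rounds, each using $O(\tau^{-1/2})$ products. The claim about $w$ is the test in Step 2. Whenever $x$ is replaced by $y$, Lemma 4(1) gives

$$\tau\|y\|^2\le y^\top N_{J+1}y\le\tfrac\tau{16}\|x\|^2,$$

so $\|y\|\le\|x\|/4$.

If every $N_i$ is positive definite, nothing remains to prove. Otherwise let $i_*$ be the largest index with $N_{i_*}\not\succ0$. Fix a unit vector $v$ with $v^\top N_{i_*}v\le0$. For each sequence $\iota=(i_1\le\dots\le i_T)$ in $\{1,\dots,i_*\}$, define

$$z_\iota=P(N_{i_1})P(N_{i_2})\cdots P(N_{i_T})\,v .$$

These vectors do not depend on $g$, and there are at most $\binom{T+m-1}{T}\le2^{T+m}$ of them.

We claim that $\|z_\iota\|\ge1$. By nestedness, $v^\top N_{i_T}v\le0$. By Lemma 4(2), the vector $v'=P(N_{i_T})v$ is no shorter than $v$ and satisfies $v'^\top N_{i_T}v'\le0$. Since $i_{T-1}\le i_T$, nestedness gives $v'^\top N_{i_{T-1}}v'\le0$. Repeating this step through all $T$ factors proves the claim.

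Suppose Sweep ends with $J<m$ and $N_{J+1}\not\succ0$. Then $J+1\le i_*$, and $x$ was replaced $T$ times, at indices that form one of the sequences $\iota$. Thus $x=P(N_{i_T})\cdots P(N_{i_1})g$, and

$$|z_\iota^\top g|=|v^\top x|\le4^{-T}\|g\|.$$

The sequence is chosen adaptively, so we take a union bound over all $\iota$. The probability of this event is at most

$$\frac{\delta'}2+2^{T+m}\,4^{-T}\sqrt{2n/\delta'}\le\delta'.\qquad∎$$

### Proof of Lemma 7

Let $E$ be the set of eigenvalues of $N$ in $(\zeta,\nu)\cup(2,\infty)$. Let $P$ be the filter of level $\nu/3$, and put

$$Q(\xi)=P(\xi)^i\prod_{\lambda\in E}(1-\xi/\lambda),$$

where $i$ is the least integer with $4^i>(2/\zeta)^{2j+1}\,8n/\delta'^3$. The degree is as claimed.

The polynomial $Q$ vanishes on $E$ and is at least 1 on $(-\infty,0]$. On $[\nu,2]$, (7) gives $P^2\le\frac14$. There the factors with $\lambda>2$ have modulus at most 1, and the other factors from $E$ have modulus at most $2/\zeta$. Hence $Q^2\le4^{-i}(2/\zeta)^{2j}$ on $[\nu,2]$.

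Let $z$ be a unit eigenvector of $N$ with a nonpositive eigenvalue. Eigenvalues at most $\zeta$ contribute nonpositively to $y^\top(N-\zeta I)y$, so

$$y^\top(N-\zeta I)y\le-\zeta(z^\top g)^2+2\cdot4^{-i}(2/\zeta)^{2j}\|g\|^2.$$

With probability at least $1-\delta'$, we have $(z^\top g)^2\ge\delta'^2/4$ and $\|g\|^2\le2n/\delta'$. The right side is then negative by the choice of $i$. ∎
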